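# An Efficient Approximation Scheme for Pricing Homogeneous Items in Unlimited Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller assigns prices to $m$ items in order to maximize the revenue from $n$ single minded bidders with known valuations between $1$ and $B$. The prices must be globally envy-free: no set of items may cost more than a larger set. For unlimited supply, Grigoriev, van Loon, Uetz and Vredeveld gave a PTAS with running time $O(nm^{6/\varepsilon}(\log B)^{6/\varepsilon})$. We give a deterministic scheme with running time $2^{O(1/\varepsilon)}N\log^2N$, where $N$ is the number of items plus the total size of the bundles. Under the Satisfiability Hypothesis, the exponent $1/\varepsilon$ cannot be replaced by $(1/\varepsilon)^{1-\gamma}$ for any $\gamma>0$. We also show that, unless P = NP, the problem with limited supply and the highway version (in which only subpaths are compared) have no constant factor approximation.

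**Keywords:** Price optimization, approximation schemes, parameterized algorithms, hardness of approximation

## 1 Introduction

Suppose that a seller posts a price for each of her items. Every bidder wants one particular bundle, and buys it if its total price is within the bidder's valuation. Revenue maximizing prices are hard to approximate in general. When the items are of a similar kind, however, customers expect that a larger bundle is never cheaper than a smaller one. Grigoriev, van Loon, Uetz and Vredeveld [8] call this requirement *global envy-freeness*, and show that it leads to a polynomial time approximation scheme (PTAS).

Their scheme tries all ways of choosing $\Theta(1/\varepsilon)$ exceptional items and their prices, so the degree of its running time grows with $1/\varepsilon$. We show that near-linear time suffices for every fixed $\varepsilon$, with a singly exponential dependence on $1/\varepsilon$.

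### 1.1 Model

There is a set $I$ of $m$ items and a set $J$ of $n$ bidders. Bidder $j$ has a nonempty bundle $I_j\subseteq I$ and a rational valuation $b_j\ge1$. We write $B=\max_j b_j$ and $N=m+\sum_j|I_j|$. Prices are nonnegative reals, and $p(S)=\sum_{i\in S}p_i$. Bidder $j$ is a *winner* under $p$ if $p(I_j)\le b_j$. The *revenue* $\Pi(p)$ is the sum of $p(I_j)$ over the winners.

**Definition 1.** *A price vector $p$ is globally envy-free if, for all $I',I''\subseteq I$,*
$$p(I')\le p(I'')\quad\text{whenever } |I'|<|I''|. \tag{1}$$
*The pricing problem asks for such a vector of maximum revenue. This maximum is denoted by* $\mathrm{OPT}$.

Availability of items is unlimited, except in Section 2.3. A $\rho$-approximation has revenue at least $\mathrm{OPT}/\rho$. Running times count arithmetic operations and comparisons. The numbers in our scheme have length polynomial in the input length and $1/\varepsilon$.

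One of our lower bounds assumes the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [16]. It states that for no $\gamma>0$ can 3SAT be decided in time $2^{O(s^{1-\gamma})}$, where $s$ is the number of variables plus clauses. This formulation is taken from [14, Lemma 2.1]. That paper also explains why the recent refutation of the stronger Exponential Time Hypothesis leaves SH unaffected.

### 1.2 Related work

Without (1), the problem has a logarithmic approximation [9], and is hard to approximate within a semi-logarithmic factor under a complexity assumption [2]. Hartline and Koltun [10] give a near-linear time scheme for a constant number of items.

The closest work is [8], which proves NP-hardness under (1) and gives a PTAS with running time $O(nm^{6/\varepsilon}(\log B)^{6/\varepsilon})$. The journal version with Sviridenko [6] calls (1) the monotonicity constraint, and likewise gives NP-hardness and a PTAS. We know of no earlier scheme whose degree is independent of $\varepsilon$.

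In the highway problem, bundles are subpaths of a path. Without (1) it has a PTAS, due to Grandoni and Rothvoß [5]. With (1) imposed on subpaths, [8] gives a $(3+2\log_2B)$-approximation and conjectures that a constant factor is achievable. NP-hardness results for this version appear in [7, 8].

Our scheme uses the rounding of prices from [8, 10]. It also restricts attention to items of high degree, an idea from parameterized approximation of Max $k$-Vertex Cover [12, 13]. Our recomputation of item scores after each guess resembles adaptive sampling for clustering [11].

### 1.3 Our results

The main result is Theorem 2: with unlimited availability, a $(1+\varepsilon)$-approximation can be computed deterministically in time
$$2^{O(1/\varepsilon)}\,N\log^2N .$$
This bound does not involve $B$, and it is polynomial even for $\varepsilon=1/\log N$. The key step is to find the items that should be discounted. We show that either a slight reduction of all current prices is nearly optimal, or some of the missing discounts are dense in a prefix of an easily computed ordering of the items.

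Theorem 1 shows that, under SH, no scheme runs in time $2^{O((1/\varepsilon)^{1-\gamma})}N^{O(1)}$ for any $\gamma>0$.

Two further results show where the scheme cannot be extended. With limited availability, approximation within $n^{1-\gamma}$ is NP-hard (Theorem 3). Hence the PTAS claimed for that case in [8, Corollary 2] does not exist unless P = NP. For the highway version, approximation within $(\log B)^c$ is NP-hard for some $c>0$ and all large fixed $B$ (Theorem 4). This refutes the conjecture of [8], unless P = NP.

## 2 Combinatorial pricing with global envy-freeness

We first replace the inequalities (1) by a single one. Call $t\ge0$ a *center* of $p$ if
$$\sum_{i\in I}|p_i-t|\le t. \tag{2}$$

**Lemma 1.** *A price vector is globally envy-free if and only if it has a center.*

*Proof.* If $t$ is a center and $|I'|<|I''|$, then
$$p(I'')-p(I')\ge t-\sum_{i\in I'\triangle I''}|p_i-t|\ge0 .$$
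Conversely, let $p_1\le\dots\le p_m$ satisfy (1). Put $h=\lfloor(m-1)/2\rfloor$ and $t=p_{m-h}$. Let $A$ be the sum of the $h+1$ smallest prices and $Z$ the sum of the $h$ largest. A price counted in neither sum equals $t$. Since $Z\le A$,
$$\sum_i|p_i-t|=\big((h+1)t-A\big)+(Z-ht)\le t. \qquad\square$$

A vector with center $t$ satisfies $p_i\le2t$ for all $i$, and $p(S)\ge(|S|-1)t$ for all $S$. Note also that (1) is preserved when all prices are multiplied by the same positive number.

### 2.1 Complexity

The following reduction uses two price levels $M$ and $M+1$, as does the NP-hardness proof in [8].

**Theorem 1.** *Assume SH and let $0<\gamma<1$. No algorithm computes $(1+\varepsilon)$-approximations for the pricing problem in time $2^{O((1/\varepsilon)^{1-\gamma})}N^{O(1)}$.*

*Proof.* Dinur's PCP theorem [3] gives a rational constant $\rho\in(0,1)$ and a polynomial time reduction from 3SAT formulas of size $s$ to 3SAT formulas with $\mu\le s(\log s)^{O(1)}$ clauses. Satisfiable formulas remain satisfiable. Otherwise, at most $(1-\rho)\mu$ of the new clauses can be satisfied simultaneously.

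Form the usual graph $(V,E)$ on the literal occurrences, joining two if they are in the same clause or are complementary. Then $|V|\le3\mu$, and the independence number $\alpha$ equals the maximum number of simultaneously satisfiable clauses.

Let $M=\lceil9\mu/\rho\rceil$, and take $V$ as the set of items. Each single item is requested by $2M$ bidders with valuation $M+1$ and one bidder with valuation $M$. Each pair of adjacent items is requested by one bidder with valuation $2M+1$. With $Z=|V|(2M^2+M)+2M|E|$, we claim that
$$Z+M\alpha\le\mathrm{OPT}\le Z+M\alpha+|E|. \tag{3}$$

For the lower bound, price a maximum independent set at $M+1$ and all other items at $M$. This vector has center $M$, and every edge bidder pays at least $2M$.

For the upper bound, take any $p$ and let $S=\{v: M+\frac12<p_v\le M+1\}$. The singleton bidders for $v$ pay at most $2M^2+2M$ in total if $v\in S$, and at most $2M^2+M$ otherwise. If $S$ spans $e(S)$ edges, then the bidders of these edges lose. Thus $\Pi(p)\le Z+|E|+M(|S|-e(S))$, and $|S|-e(S)\le\alpha$. This proves (3).

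We have $|E|\le9\mu^2/2\le\rho M\mu/2$. Hence $\mathrm{OPT}\ge Z+M\mu$ in the satisfiable case, and $\mathrm{OPT}\le Z+M\mu-\rho M\mu/2$ otherwise. Since $Z+M\mu\le11\mu M^2$, precision $\varepsilon=\rho/(23M)$ separates the two cases. As $1/\varepsilon=O(\mu)$, the supposed algorithm decides 3SAT in time $2^{O(s^{1-\gamma/2})}$. $\square$

### 2.2 Approximation scheme

Fix $0<\varepsilon\le1$, and put
$$k=\lceil26/\varepsilon\rceil,\qquad \theta=1+1/k,\qquad \beta=\max_j b_j/|I_j| .$$
We begin by locating the center.

**Lemma 2.** *Some optimal vector $p^*$ has a center $t^*\in[\beta/(2N),\,2\beta]$.*

*Proof.* The uniform price $\beta$ shows that $\mathrm{OPT}\ge\beta$. A vector with center $t^*$ earns at most $2Nt^*$. So the lower bound holds for every center of every optimal vector.

Suppose that $t^*>2\beta$. Every winner $j$ satisfies $(|I_j|-1)t^*\le p^*(I_j)<|I_j|t^*/2$. She therefore requests a single item, priced below $t^*/2$. By (2), only one item can be that cheap. Giving all items the price of this item yields another optimal vector, and its uniform price is a center of value at most $\beta$. $\square$

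Let $T$ be the set of numbers $2\beta\theta^{-r}$, $r=0,1,\dots$, that are at least $\beta/(4N)$. Then $|T|=O(k\log N)$. For $t\in T$, let $d_i(t)$ count the bidders $j$ with $i\in I_j$ and $b_j\ge|I_j|t/2$. Let $H_t$ consist of $\min\{k,m\}$ items with the largest $d_i(t)$.

A vector is *$t$-simple* if one item has a price in $[0,t]$ and all others have price $t$. A vector is *$t$-structured* if it has center $t$ and

- every item priced above $t$ lies in $H_t$ and has price $t(1+a/k)$ for an integer $a$;
- every item priced below $t$ has price $t/(1+a/k)$ for some $a\in\{1,\dots,k^2\}$.

In the latter case we say that the item has a *discount of level $a$*.

**Lemma 3.** *For some $t\in T$, there is a $t$-simple or $t$-structured vector with revenue at least $(1-5/k)\mathrm{OPT}$.*

*Proof.* Take $p^*$ and $t^*$ from Lemma 2, and choose $t\in T$ with $t^*/\theta^2\le t\le t^*/\theta$. Any vector $p'$ with
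$$p^*/\theta^3\le p'\le p^* \tag{4}$$
retains all winners of $p^*$, and so earns at least $(1-3/k)\mathrm{OPT}$.

Suppose first that some item costs less than $t^*/(k+1)$, which is at most $t$. By (2), all other prices differ from $t^*$ by less than $t^*/(k+1)$. They thus lie in $[t^*/\theta,\theta t^*]$. Replacing them by $t$ gives a $t$-simple vector satisfying (4).

Otherwise, each ratio $x_i=p_i^*/t^*$ lies in $[1/(k+1),2]$. Round $x_i$ towards $1$ to a number $x_i'$ of the form $(1+a/k)^{\pm1}$ with $a\in\{0,\dots,k^2\}$. This changes $x_i$ by a factor of at most $\theta$ and does not increase $|x_i-1|$. Hence $p'=tx'$ has center $t$ and satisfies (4).

Finally, for each $i\notin H_t$ with $p'_i>t$, lower the price to $t$. The result is $t$-structured, and no winner is lost. It remains to bound the decrease in payments.

A winner $j$ under $p'$ whose bundle contains a lowered item has $p'(I_j)\ge|I_j|t/2$. This is clear if $|I_j|=1$, and follows from $p'(I_j)\ge(|I_j|-1)t$ otherwise. By (2), the payments of these winners decrease by at most $t\max_{i\notin H_t}d_i(t)$ in total. The uniform price $t/2$ earns $\frac t2\sum_id_i(t)\le\mathrm{OPT}$. So $t\,d_i(t)\le2\,\mathrm{OPT}/k$ for every $i\notin H_t$. $\square$

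Prices above $t$ are now confined to $k$ known items, and can be enumerated. Discounts need a different argument, because withdrawing a small discount may cost the entire payment of a bidder.

Fix $t$, and let $q$ be a $t$-structured vector. Let $F=\{i:q_i=t\}$ be its set of *free* items. Define the *excess* of bidder $j$ and the *score* of item $i$ by
$$e_j=k\left(\frac{q(I_j)}{b_j}-1\right),\qquad \sigma_i=\sum_{j:\ i\in I_j,\ e_j>1}\frac1{e_j^{2}} .$$
For $x\ge0$, bidder $j$ wins under $q/(1+x/k)$ exactly when $e_j\le x$. List $F$ by nonincreasing score, breaking ties by index. A nonempty set $S\subseteq F$ is *$a$-leading* if each of its items has position at most $4a^4|S|$ in this list.

We call $q$ a *precursor* of a $t$-structured vector $p$ if it arises from $p$ by resetting some (possibly none) of the discounted prices to $t$. Every precursor is $t$-structured.

**Lemma 4.** *Let $p$ be $t$-structured with $\Pi(p)\ge(1-5/k)\mathrm{OPT}$, and let $q$ be a precursor of $p$ with $\Pi(q/\theta)<(1-13/k)\mathrm{OPT}$. Then, for some $a\ge1$, the vector $q$ has an $a$-leading set all of whose items have a discount of level $a$ in $p$.*

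*Proof.* Write $q_i=(1+a_i/k)p_i$. If $i$ is free in $q$ and discounted in $p$, then $a_i$ is its level. Otherwise $a_i=0$. Put
$$G=\sum_{j:\ e_j\le1}q(I_j)=\theta\,\Pi(q/\theta),\qquad \Delta=\mathrm{OPT}-G .$$
The assumption on $q$ gives $\Delta>12\,\mathrm{OPT}/k$.

*The total score is small.* For $x\ge1$, the vector $q/(1+x/k)$ is globally envy-free, so it earns at most $\mathrm{OPT}$. Therefore
$$\sum_{j:\ 1<e_j\le x}q(I_j)\le\Big(1+\frac xk\Big)\mathrm{OPT}-G=\Delta+\frac xk\,\mathrm{OPT}.$$
Using $e_j^{-2}=\int_{e_j}^\infty2x^{-3}\,dx$, we obtain
$$t\,\sigma(F)\le\sum_{i}q_i\sigma_i=\sum_{j:\ e_j>1}\frac{q(I_j)}{e_j^2}\le\int_1^\infty\frac2{x^3}\Big(\Delta+\frac xk\,\mathrm{OPT}\Big)dx=\Delta+\frac2k\,\mathrm{OPT}. \tag{5}$$

*The missing discounts have a large score.* Let $j$ be a winner under $p$ with $e_j>1$. Since $p(I_j)\le b_j$,
$$e_j\le k\left(\frac{q(I_j)}{p(I_j)}-1\right)=\sum_{i\in I_j}\frac{p_i}{p(I_j)}\,a_i .$$
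Square this inequality and apply Jensen's inequality. As $p_i\le t$ whenever $a_i>0$, we get
$$p(I_j)\le\frac1{e_j^2}\sum_{i\in I_j}p_ia_i^2\le\frac t{e_j^2}\sum_{i\in I_j}a_i^2 .$$
The winners under $p$ with $e_j\le1$ pay at most $G$ in total, because $p\le q$. Summing the last inequality over the other winners gives
$$t\sum_{i\in F}\sigma_ia_i^2\ge\Pi(p)-G\ge\Delta-\frac5k\,\mathrm{OPT}. \tag{6}$$

*Finding the set.* Since $\Delta>12\,\mathrm{OPT}/k$, the right side of (6) is positive and at least half the right side of (5). With $F_a=\{i\in F:a_i=a\}$, it follows that $\sigma(F)>0$ and
$$\sum_{a\ge1}a^2\sigma(F_a)\ge\tfrac12\,\sigma(F).$$
Because $\sum_{a\ge1}1/(4a^2)<1/2$, some $a\ge1$ satisfies $4a^4\sigma(F_a)>\sigma(F)$.

Let $s_1\ge\dots\ge s_{|F|}$ be the scores in the list, and put $s_{|F|+1}=0$. Let $\ell_r$ count the items of $F_a$ in the first $r$ positions. Summation by parts gives
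$$\sum_{r=1}^{|F|}(s_r-s_{r+1})(4a^4\ell_r-r)=4a^4\sigma(F_a)-\sigma(F)>0 .$$
Hence $r<4a^4\ell_r$ for some $r\ge1$. The items of $F_a$ in the first $r$ positions form the required set. $\square$

The algorithm therefore only needs to branch on leading sets.

> **Algorithm 1: Globally envy-free pricing with unlimited availability.**
>
> **Input:** An instance of the pricing problem and a precision $\varepsilon$.
>
> For each $t\in T$:
> - Record a $t$-simple vector of maximum revenue.
> - Call Search$(t,q)$ for every $t$-structured vector $q$ without discounts.
>
> Search$(t,q)$:
> - Record $q/\theta$, and compute the scores for $q$.
> - For all integers $1\le a\le k^2$ and $\ell\ge1$ with $\sum_i|q_i-t|+\ell ta/(k+a)\le t$, and for every $a$-leading set $S$ of size $\ell$, call Search$(t,q')$. Here $q'$ arises from $q$ by giving each item of $S$ a discount of level $a$.
>
> **Output:** A recorded vector of maximum revenue.

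The inequality tested in Search says exactly that $q'$ still has center $t$. This limits the size of the recursion.

**Lemma 5.** *For each $t\in T$, the procedure Search is called $2^{O(k)}$ times.*

*Proof.* An initial vector is specified by at most $k$ nonnegative integers with sum at most $k$. So there are at most $\binom{2k}{k}\le4^k$ initial calls.

Give a recursive call with parameters $(a,\ell)$ the *weight* $\ell\lceil\sqrt a\rceil$. For $1\le a\le k^2$ we have
$$\frac a{k+a}\ge\frac{\min\{a,k\}}{2k}\ge\frac{\lceil\sqrt a\rceil}{2k}.$$
By (2), the weights along any branch of the recursion add up to at most $2k$.

Fix a call, and count its children of weight $c$. There are at most $c$ factorizations $c=\ell w$. For each of them, at most $w^2$ values of $a$ have $\lceil\sqrt a\rceil=w$. Each such $a$ admits at most $\binom{4a^4\ell}{\ell}\le(11w^8)^\ell$ sets $S$. Since $w\le2^{w-1}$,
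$$w^2(11w^8)^\ell\le(11w^{10})^\ell\le2^{10w\ell}.$$
So there are at most $c\,2^{10c}\le2^{11c}$ children of weight $c$.

There are at most $2^C$ sequences of positive integers with sum $C$. Hence an initial call has at most $2^{12C}$ descendants at total weight $C$. Summing over $C\le2k$ proves the lemma. $\square$

**Theorem 2.** *For the pricing problem with global envy-freeness and unlimited availability of items, and any $0<\varepsilon\le1$, Algorithm 1 computes a $(1+\varepsilon)$-approximation in time $2^{O(1/\varepsilon)}N\log^2N$.*

*Proof.* Every recorded vector has a center, and is therefore globally envy-free. Take $t$ and a vector $p$ as in Lemma 3. If $p$ is $t$-simple, a vector of revenue at least $\Pi(p)$ is recorded.

Otherwise $p$ is $t$-structured, and Search is called on its precursor without discounts. Among the precursors of $p$ on which Search is called for this $t$, choose $q$ with the most discounted items. If $\Pi(q/\theta)<(1-13/k)\mathrm{OPT}$, then Lemma 4 gives a call on a precursor with more discounted items, a contradiction. In both cases the output earns at least
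$$(1-13/k)\mathrm{OPT}\ge(1-\varepsilon/2)\mathrm{OPT}\ge\mathrm{OPT}/(1+\varepsilon).$$

For the running time, fix $t$. If only item $i$ deviates from price $t$, then a bidder $j$ with $i\in I_j$ wins exactly when $p_i\le b_j-(|I_j|-1)t$. The other bidders pay what they pay under the uniform price $t$. The best $p_i\in[0,t]$ is $t$ or one of these thresholds, and is found by sorting and scanning them. There are at most $N$ thresholds over all items. So a best $t$-simple vector is found in time $O(N\log N)$, and the same bound holds for $H_t$.

A call of Search takes time $O(N\log N)+k^{O(1)}$, if the construction of $q'$ is charged to the call on $q'$. The theorem follows from Lemma 5 and $|T|=O(k\log N)$. $\square$

### 2.3 Limited availability of items

Suppose now that item $i$ has $c_i$ copies. As in [8], every bidder who can afford her bundle must receive it. A price vector is thus feasible only if at most $c_i$ winners request item $i$. Rounding prices down can create new winners and destroy feasibility, which the argument for [8, Corollary 2] does not account for. In fact, the reduction that [8, Theorem 3] uses for affine prices works under (1) once the bundles are padded.

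**Theorem 3.** *For every $0<\gamma<1$, the pricing problem with global envy-freeness and limited availability is NP-hard to approximate within $n^{1-\gamma}$.*

*Proof.* Take a graph with $n$ vertices and independence number $\alpha$. Each edge is an item, and each vertex is a bidder with valuation $n$. Her bundle consists of her incident edges and enough private items to have size $n$. Every bidder has at least one private item. Every item has one copy.

In a feasible solution with revenue $\Pi$, the winners form an independent set of size at least $\Pi/n$. Conversely, let $S$ be an independent set. Give price $1+1/n$ to one private item of each bidder outside $S$, and price $1$ to all other items. This vector has center $1$, its winners are exactly $S$, and it earns $n|S|$.

So the optimal revenue is $n\alpha$, and approximation factors carry over. Approximating $\alpha$ within $n^{1-\gamma}$ is NP-hard [17]. $\square$

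### 2.4 Highway problem with global envy-freeness

Here the items are consecutive integers, bundles are intervals, and availability is unlimited. Prices are nonnegative, and (1) is required only for intervals. Lemma 1 no longer describes the feasible prices, and the problem becomes much harder.

**Theorem 4.** *There is a constant $c>0$ such that, for every sufficiently large fixed $B$, the highway problem with global envy-freeness is NP-hard to approximate within $(\log B)^c$. This holds even if all bundles are single items and all valuations are integers in $[1,B]$. In particular, there is no polynomial time constant factor approximation unless P = NP.*

The proof, given in Appendix A, rests on two lemmas. The first says that the distance between two cheap items is almost a period of the prices. Let the items be $-X,\dots,X$, and for $|d|\le2X$ define
$$\|d\|=\max\{|p_{i+d}-p_i| : i,\,i+d\in[-X,X]\}.$$
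Clearly $\|-d\|=\|d\|$, and $|p_z-p_0|\le\|z\|$ for every item $z$.

**Lemma 6.** *If $|d|,|d'|\le X$, then $\|d+d'\|\le\|d\|+\|d'\|$. If $p$ is feasible, then $\|z-z'\|\le p_z+p_{z'}$ for all items $z,z'$.*

*Proof.* If $i$ and $i+d+d'$ are items, then so is $i+d$ or $i+d'$. This is clear for steps of equal sign; for opposite signs, take the step directed towards $0$ first. The first claim follows.

For the second, let $d=z'-z>0$. By (1), every interval of $d$ items costs between $p([z+1,z'-1])$ and $p([z,z'])$. These bounds differ by $p_z+p_{z'}$. Each $p_{i+d}-p_i$ is the difference of the prices of two such intervals. $\square$

The second lemma provides many feasible vectors. Its construction is modeled on the subadditive functions of Gomory's group problem [4].

**Lemma 7.** *Let $g:2\mathbb Z\to[0,C]$ satisfy $g(0)=0$, $g(-x)=g(x)$ and $g(x+y)\le g(x)+g(y)$. Then some feasible price vector has $p_x=g(x)$ for every even item $x$.*

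*Proof.* For even $x$ put $P_x=2Cx+g(x)$ and $P_{x-1}=2Cx-g(x)$, and let $p_i=(P_i-P_{i-1})/2$. We claim that
$$P_{u+v}\le P_u+P_v\le P_{u+v+1}\qquad\text{for all } u,v\in\mathbb Z .$$
For even $x,y$, the cases $(u,v)=(x,y)$, $(x,y-1)$ and $(x-1,y-1)$ read
$$\begin{aligned}
g(x+y)&\le g(x)+g(y)\le4C-g(x+y+2),\\
-g(x+y)&\le g(x)-g(y)\le g(x+y),\\
g(x+y-2)-4C&\le-g(x)-g(y)\le-g(x+y).
\end{aligned}$$
All three follow from the assumptions on $g$.

An interval of $\ell\ge1$ items costs $(P_{u+\ell}-P_u)/2$ for some $u$. By the claim, this lies between $P_{\ell-1}/2$ and $P_\ell/2$. Since $P_0=0$, the prices are nonnegative and satisfy (1) for intervals. $\square$

## 3 Conclusion

With unlimited availability, globally envy-free pricing can be approximated in near-linear time for every fixed precision. Under SH, the power of $1/\varepsilon$ in the exponent is best possible. We have not optimized the constant in that exponent, and Theorem 1 leaves room for a running time of $2^{o(1/\varepsilon)}N^{O(1)}$. For the highway version, the gap between our hardness factor $(\log B)^c$ and the $O(\log B)$-approximation of [8] remains open.

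## A Proof of Theorem 4

We reduce from Label Cover. An instance is a bipartite graph with edge set $E$, together with a map $\pi_e:[Q]\to[Q]$ for each edge $e=(u,v)$. A labeling $f$ of the vertices satisfies $e$ if $f(v)=\pi_e(f(u))$. By [1, 15], for every integer $h\ge2$ there is $Q\le h^{O(1)}$ such that it is NP-hard to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where every labeling satisfies at most $|E|/h$ edges.

**Construction.** Fix $h$ and define the constants
$$K=hQ,\qquad D=K!\,Q!,\qquad \Lambda=4KD,\qquad \eta_r=\Lambda^{K-r}\quad(0\le r\le K).$$
Take a complete tree of depth $K$ in which every inner node has $\nu=|E|QK^2$ children. The children are indexed by the tuples $(e,a,\lambda,\lambda')\in E\times[Q]\times[K]^2$.

Introduce a variable $\xi_0$, and a variable $\xi_{w,u}$ for each inner node $w$ and each vertex $u$. We define linear forms from the root downwards. Put $z(\mathrm{root})=2D^K\xi_0$, and for an inner node $w$ put
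$$y(w,u,a)=2D^K\xi_{w,u}-a\,z(w)/D .$$
For the child $w'$ of $w$ with index $(e,a,\lambda,\lambda')$, where $e=(u,v)$, put
$$z(w')=\lambda\,y(w,u,a)+\lambda'\,y(w,v,\pi_e(a)).$$
By induction, the coefficients of $z(w)$ at depth $r$ are multiples of $2D^{K-r}$. Thus all the forms have even integer coefficients. Call the sum of the absolute values of its coefficients the *length* of a form. Again by induction, every $z(w)$ has length at most a constant $L_0$ depending only on $h$. Let $L=(K\eta_1+1)L_0$.

Assign positive integers to the variables such that

$(*)$ no nonzero integer linear form of length at most $L$ evaluates to zero.

This can be done greedily, as for Sidon sets. If there are $\tau$ variables, the earlier choices exclude at most $L(2\tau+1)^L$ values for the next one. So polynomially bounded values are found in polynomial time. We also write $y(\cdot)$ and $z(\cdot)$ for the resulting integers.

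Let $X$ be $D$ times the largest absolute value of these integers, and let the items be $-X,\dots,X$. This choice keeps all applications of Lemma 6 below within its range. For each node $w$ of depth $r\ge1$, create $\Lambda^r\nu^{K-r}$ bidders with bundle $\{z(w)\}$ and valuation $\eta_r$. For fixed $h$, the instance has polynomial size.

Given prices $p$, call a node $w$ of depth $r$ *cheap* if $p_{z(w)}\le\eta_r$. Let $w_0,\dots,w_K$ be a uniformly random path from the root to a leaf, and let $W=(\Lambda\nu)^K$. Then
$$\Pi(p)=W\cdot\mathbb E\Bigg[\sum_{r\ge1:\ w_r\text{ cheap}}\frac{p_{z(w_r)}}{\eta_r}\Bigg]. \tag{7}$$

**Lemma 8.** *For a yes-instance, some feasible vector earns at least $hW/2$.*

*Proof.* Let $f$ satisfy all edges. Call a node $w$ of depth $r\ge1$ with index $((u,v),a,\lambda,\lambda')$ *good* if $a=f(u)$. Give it the target price
$$\varphi(w)=\frac{\lambda+\lambda'}{2K}\,\eta_r\in[1/K,\ \eta_r].$$

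There is a real assignment to the variables under which the form $z(w)$ equals $\varphi(w)$ for every good $w$. To obtain it, set $\xi_0=0$ and proceed downwards. At a node $w$ of depth $r-1$, the value of $z(w)$ is already determined. Choose each $\xi_{w,u}$ so that $y(w,u,f(u))=\eta_r/(2K)$. Since $f$ satisfies every edge, the good children of $w$ get the required values.

Now return to the integer assignment. For even $x$ define
$$g(x)=\min\Big\{\eta_1,\ \inf\Big\{\sum_w|n_w|\varphi(w)\ :\ x=\sum_wn_wz(w),\ n_w\in\mathbb Z\Big\}\Big\},$$
where the sums run over good nodes and $\inf\emptyset=\infty$. This function satisfies the assumptions of Lemma 7 with $C=\eta_1$.

For a good node $w$, clearly $g(z(w))\le\varphi(w)$. Suppose the inequality is strict. Then $z(w)=\sum n_{w'}z(w')$ with $\sum|n_{w'}|\varphi(w')<\varphi(w)\le\eta_1$, and so $\sum|n_{w'}|<K\eta_1$. The form $z(w)-\sum n_{w'}z(w')$ has length at most $L$, and is identically zero by $(*)$. Evaluating it at the real assignment gives $\varphi(w)=\sum n_{w'}\varphi(w')$, a contradiction.

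Lemma 7 therefore gives feasible prices with $p_{z(w)}=\varphi(w)$ for all good $w$. At each depth $r\ge1$, a $1/Q$ fraction of the nodes is good. These nodes are cheap, and their average price is at least $\eta_r/2$. By (7), $\Pi(p)\ge WK/(2Q)=hW/2$. $\square$

**Lemma 9.** *For a no-instance, every feasible vector earns at most $10W$.*

*Proof.* Fix a feasible $p$. Call a node $w$ of depth $r$ *periodic* if $\|z(w)\|\le\eta_r/K$.

*Claim.* Let $w$ have depth $r-1$. Let $\mathcal C$ be a set of more than $2\nu/K$ of its children such that $\|z(w')-z(w'')\|\le2\eta_r$ for all $w',w''\in\mathcal C$. Then $w$ is periodic.

To prove this, call a pair $(e,a)$ *rich* if more than $K$ of its $K^2$ children belong to $\mathcal C$. The other pairs account for at most $\nu/K$ members of $\mathcal C$. Hence more than $\nu/K^3=|E|/h$ pairs are rich.

A rich pair $(e,a)$ with $e=(u,v)$ has two children in $\mathcal C$ that differ only in $\lambda$. So $\|\kappa\,y(w,u,a)\|\le2\eta_r$ for some integer $1\le\kappa<K$. It also has two children in $\mathcal C$ that differ only in $\lambda'$. By the triangle inequality of Lemma 6,
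$$\|K!\,y(w,u,a)\|\le2K!\,\eta_r\quad\text{and}\quad\|K!\,y(w,v,\pi_e(a))\|\le2K!\,\eta_r. \tag{8}$$

Say that this rich pair *proposes* label $a$ for $u$ and label $\pi_e(a)$ for $v$. If no vertex received two different proposals, the rich pairs would lie on distinct edges, and the proposed labels would satisfy more than $|E|/h$ edges. So some vertex $u$, on either side, receives labels $a\ne a'$. We have
$$K!\,y(w,u,a')-K!\,y(w,u,a)=(a-a')\,z(w)/Q! .$$
By (8), this integer has $\|\cdot\|$-value at most $4K!\,\eta_r$. Multiplying it by the integer $Q!/(a-a')$ gives $\|z(w)\|\le4D\eta_r=\eta_{r-1}/K$. This proves the claim.

By Lemma 6, the cheap children of a node satisfy the distance condition of the claim, and so do its periodic children. Hence a child of a nonperiodic node, chosen at random, is cheap with probability at most $2/K$ and periodic with probability at most $2/K$.

On the random path, let $A$ count the steps from a nonperiodic node to a cheap node. Let $A'$ count the steps from a nonperiodic node to a periodic node. As there are $K$ steps, $\mathbb E[A]\le2$ and $\mathbb E[A']\le2$. At most $A'+1$ steps lead from a periodic node to a nonperiodic one. So at most $A+A'+1$ of the nodes $w_1,\dots,w_K$ are cheap and nonperiodic. They contribute at most $5$ to the expectation in (7).

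If $w_r$ is cheap and periodic, then $|p_{z(w_r)}-p_0|\le\eta_r/K$. Consequently
$$\frac{p_0}{\eta_r}\le2\qquad\text{and}\qquad\frac{p_{z(w_r)}}{\eta_r}\le\frac{p_0}{\eta_r}+\frac1K .$$
The numbers $p_0/\eta_r$ form a geometric sequence with ratio $\Lambda\ge2$, so those not exceeding $2$ sum to at most $4$. The cheap periodic nodes thus contribute at most $5$ on every path. By (7), $\Pi(p)\le10W$. $\square$

By Lemmas 8 and 9, approximation within any factor below $h/20$ is NP-hard. All valuations are integers in $[1,\eta_1]$, and $\log\eta_1\le K\log\Lambda\le h^{c_1}$ for an absolute constant $c_1$. For sufficiently large $B$, choose $h=\lfloor(\log B)^{1/c_1}\rfloor$. Theorem 4 follows with $c=1/(2c_1)$. $\square$
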